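# Local Fusion of Ellipsoids Is Lossless: Distributed Computation of the Exact Löwner–John Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing distributed methods for bounding an intersection of ellipsoids converge to the optimum of a semidefinite relaxation. In dimension $n$, its radius can exceed that of the tightest outer ellipsoid by a factor of order $\sqrt n$. We prove that local fusion does not force this loss. Every outer ellipsoid of the intersection can be approached by repeatedly enclosing the intersection of two ellipsoids in a third, with only $2n+1$ of them stored. Consequently, on any connected network of at least $2n+2$ agents, exchanging one ellipsoid per round suffices to converge to the exact Löwner–John ellipsoid and to track it under slowly varying inputs. We also determine the necessary depth of fusion. It is $\Theta(n^2)$ for pairs at fixed accuracy, and $\Theta(n\log(1/\delta))$ for triples at accuracy $\delta$. Pairwise fusion must use off-center ellipsoids even when all inputs are concentric, and a filter that stores one ellipsoid loses order $\sqrt n$ however often it reads the data.

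**Index Terms:** Consensus, distributed optimization, ellipsoidal methods, S-procedure, set-membership estimation.

## I. Introduction

Set-membership filters, cooperative localization schemes and safe controllers often describe uncertainty by ellipsoids. Whenever two such descriptions are combined, their intersection is replaced by an ellipsoid that contains it [3], [4]. This keeps memory and messages short, but each replacement discards information.

The ideal outcome of fusing $N$ ellipsoids is the minimum-volume ellipsoid containing their intersection, called its Löwner–John ellipsoid [6]. Sebastián, Aldana-López, Aragüés, Montijano and Sagüés [1] ask how a network can track a tight outer ellipsoid when each agent transmits one ellipsoid per round. Their algorithm, like its continuous-time predecessor [2], targets the S-procedure relaxation. This leaves open whether local exchanges of outer ellipsoids can reach the tightest ellipsoid itself. Kahan's theorem [7] suggests that they cannot, because the tight concentric enclosures of two concentric ellipsoids already belong to the relaxation.

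In this work we show that they can. After reviewing earlier results (Sec. II), we formalize local fusion (Sec. III). We then state that it is lossless and give a distributed algorithm that is robust, bounded and convergent to the exact ellipsoid (Sec. IV). The proofs are explicit constructions (Sec. V). Lower bounds show that their depths have the optimal order and identify where the usual filters lose accuracy (Sec. VI). A planar example displays the mechanism (Sec. VII).

## II. Related Work

The standard centralized methods are the S-procedure, the semidefinite relaxation and the parametrized bounding ellipsoids of [4]. Wang, Shen and Zhu [5] show that all three give the same ellipsoid. For concentric inputs the loss in radius is $O(\sqrt{\log N})$ [8]. In the plane, a centralized geometric method gives tighter bounds [9]. The distributed algorithms [1], [2] stay within the relaxation.

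In global optimization, stronger cuts are known to close such gaps in the limit. Examples are the successive relaxations of Kojima and Tunçel [10], the disjunctive cuts of Saxena, Bonami and Lee [11], and the cuts of Bienstock, Chen and Muñoz [12]. These are the closest antecedents of our completeness result. Our elimination of one coordinate at a time follows the sequential convexification of [11]. Our pair and triple inequalities are related to the cuts of [11], [13] and to the $2\times2$ cuts of [12], respectively. Those methods accumulate constraints and combine many at once. Here each step sees only two or three constraints, all of them ellipsoids, and memory or depth is bounded.

Memory has been studied for cutting-plane proofs [14] and for one-pass ellipsoidal approximation of point streams [15], [16]. The one-pass lower bounds do not cover our setting, in which inputs can be read again. Our memory bound adapts the rank-one decomposition technique of Sturm and Zhang [17] and the register count of Sethi and Ullman [18].

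## III. Problem Statement

**Notation.** Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm and $B$ is the closed unit ball. Ellipsoids are compact, have nonempty interior and may have any center. We write $\lambda E$ for scaling about the origin and $\lambda\circ E$ for scaling about the center of $E$. For a function $q$, let $[q]=\{x:q(x)\le0\}$. The volume radius of a set is $\operatorname{vr}(S)=(\operatorname{vol}S/\operatorname{vol}B)^{1/n}$.

There are $N$ agents on a connected undirected graph $\mathcal G$. The set $\mathcal N_i$ consists of $i$ and its neighbors. At time $k$, agent $i$ has an input ellipsoid $E_i[k]$.

**Assumption 1.** There are $0<r\le R$ and $\theta\ge1$ such that, for all $i$ and $k$,
$$rB\subseteq E_i[k]\subseteq RB,\qquad \theta^{-1}E_i[k]\subseteq E_i[k+1]\subseteq\theta E_i[k].$$

This includes the setting of [1], where $E_i[k]=\{x:x^\top P_i[k]^{-1}x\le1\}$. Let $K[k]=\bigcap_iE_i[k]$, and let $\mathcal L[k]$ be its Löwner–John ellipsoid. By John's theorem [6], it is unique and $(1/n)\circ\mathcal L[k]\subseteq K[k]$. The *excess* of an ellipsoid $H\supseteq K[k]$ is
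$$\rho(H)=\operatorname{vr}(H)/\operatorname{vr}(\mathcal L[k])\ge1 .$$
For constant inputs we drop the index $k$.

A *pair step* reads at most two ellipsoids and produces any ellipsoid that contains their intersection. A *triple step* does the same with at most three. A *derivation* is a finite sequence of steps, each reading inputs or earlier results. Its *depth* is the length of its longest chain of steps. It *uses $m$ registers* if every result overwrites one of $m$ storage cells, and steps read only these cells and the inputs.

Every derived ellipsoid contains $K$. We ask whether the converse holds, and at what cost.

## IV. Distributed Exact Outer Ellipsoid Computation

**Theorem 1 (Lossless fusion).** *Let $K=\bigcap_iE_i$ have nonempty interior, let $T\supseteq K$ be any ellipsoid, and let $0<\delta\le1/2$. Then $(1+\delta)\circ T$ can be derived in each of the following ways:*

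1. *(Memory) By pair steps with $2n+1$ registers.*
2. *(Depth of pairs) By pair steps with depth $O(n^2/\delta)$.*
3. *(Depth of triples) By triple steps with depth $O(n\log(1/\delta))$. If $T$ and the inputs are concentric, so are all ellipsoids in this derivation.*

*The implied constants are absolute. In particular, they do not depend on $N$ or on the conditioning of the inputs.*

The agents of a network can serve as the registers. For a *template* ellipsoid $T$, let $\operatorname{enc}_T(S)$ be the smallest dilate $\lambda\circ T$ that contains $S$. Computing $\operatorname{enc}_T(F\cap G)$ amounts to maximizing a quadratic over two ellipsoids, which can be done to any prescribed accuracy in polynomial time [19].

**Algorithm 1** (at agent $i$). Set $W_i[0]=O_i[0]=E_i[0]$. For $k=1,2,\dots$:

1. Exchange the working ellipsoid $W_i[k-1]$ with the neighbors.
2. Take an *instruction*. It consists of a template $T$ and a choice of two members $F,G$, possibly equal, of the list $E_i[k]$, $(\theta W_j[k-1])_{j\in\mathcal N_i}$.
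3. Set $W_i[k]=\operatorname{enc}_T(F\cap G)$.
4. Let the output $O_i[k]$ be an ellipsoid of least volume among $\theta O_i[k-1]$, $W_i[k]$ and $E_i[k]$.

**Theorem 2.** *Let Assumption 1 hold and let $N\ge2n+2$. Algorithm 1 has the following properties.*

1. *(Robustness) For any instructions, $K[k]\subseteq W_i[k]\cap O_i[k]$.*
2. *(Boundedness) For any instructions, $O_i[k]\subseteq2R^nr^{1-n}B$.*
3. *(Tracking) For $0<\delta\le1/2$ there is a periodic list of instructions, depending only on $\mathcal G,n,r,R,\theta,\delta$, such that*
$$\rho(O_i[k])\le(1+\delta)\,\theta^{4\Lambda}\qquad\text{for all $i$ and all }k\ge\Lambda .$$
*Its period satisfies $\Lambda\le N^2\exp(\operatorname{poly}(n,R/r,1/\delta))$ and does not depend on $\theta$.*
4. *(Convergence) Let $\theta=1$. Suppose that all instructions are drawn independently, with $F,G$ chosen uniformly and $T$ drawn from a fixed law of full support. Then almost surely $O_i[k]\to\mathcal L$ in Hausdorff distance for every $i$.*

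The first three items parallel the guarantees in [1], with the exact ellipsoid in place of the relaxed one. The rule in item 4 needs no identifiers, no schedule and no knowledge of the graph.

**Remark 1.** If $N<2n+2$, each agent can simulate $\lceil(2n+2)/N\rceil$ mutually adjacent agents with the same input. Only one of them needs outside links, so messages still consist of one ellipsoid.

**Remark 2.** Agents with unrestricted memory could simply collect all inputs. The point of the theorems is that forming outer ellipsoids suffices, with memory per agent independent of $N$ and $\delta$. The period is exponential and we do not claim practical speed. Even the centralized problem is NP-hard (see [5]). The results concern containment of sets, and make no claim about covariance bounds.

## V. Convergence Analysis

We give the basic constructions in Sec. V-A. We then treat constant inputs in Sec. V-B and dynamic inputs in Sec. V-C.

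### A. Auxiliary results

The first lemma shrinks a ball that does not touch $K$. It makes small local improvements and merges them one coordinate at a time.

**Lemma 1.** *Let $K\subseteq B$ and $0<a\le1$. Suppose that every $c\in\mathbb R^n$ satisfies*
$$|c|\le1-a\quad\text{or}\quad\operatorname{dist}(c,E_i)\ge a\ \text{ for some }i.\tag{1}$$
*Starting with $B$ in one of $2n+1$ registers, one can derive $(1-a^2/(32n))^{1/2}B$ by $2^{O(n^2/a^2)}$ pair steps. Apart from the choice of which input a step reads, the derivation depends only on $n$ and $a$.*

*Proof.* Put $w=1/(16n)$ and $\langle\ell\rangle=[\,|x|^2-1+w\ell(x)\,]$. Every $\ell$ below is a quadratic polynomial whose quadratic part lies between $-|x|^2$ and $0$, and which satisfies
$$\ell(0)\le4,\qquad \ell(x)\ge-\sum_i(|x_i|+2)^2 .$$
For $|x|\ge2$ this gives $w\ell(x)\ge-|x|^2/4$. Hence $\langle\ell\rangle$ is an ellipsoid inside $2B$, and
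$$\ell\le\max(\ell',\ell'')\text{ on }2B\quad\Longrightarrow\quad\langle\ell'\rangle\cap\langle\ell''\rangle\subseteq\langle\ell\rangle.\tag{2}$$

Let $\varepsilon=a^2/(2n)$ and $h_j=a^2-j\varepsilon$. We show by induction on $j=0,\dots,n$ that, for all $c_{j+1},\dots,c_n\in[-2,2]$, the ellipsoid
$$\Big\langle h_j-\sum_{i>j}(x_i-c_i)^2\Big\rangle\tag{3}$$
can be derived with $2j+1$ registers besides the one holding $B$.

*Case $j=0$.* If $\operatorname{dist}(c,E_i)\ge a$, then (3) contains $B\cap E_i$. Otherwise $|c|\le1-a$, and we claim that (3) contains $B$. Only points $x\in B$ with $u=|x-c|<a$ need checking. For them,
$$1-|x|^2\ge1-|x|\ge a-u\ge w(a^2-u^2).$$

*From $j-1$ to $j$.* All functions in this stage have the form $g(x_j)-\sum_{i>j}(x_i-c_i)^2$, so we display only $g(y)$, with $y\in[-2,2]$. By induction we can derive $h_{j-1}-(y-c)^2$ for any $c\in[-2,2]$.

We add two registers, a *base* and an *accumulator*. The base holds a constant $g=\sigma$. Initially $\sigma=0$, which follows from $B$ by (2). While $\sigma<h_j$, we perform the following sweep.

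Put $J=\lceil9/\varepsilon\rceil$, $s=1/J$, $y_\nu=-2+\nu s$ and
$$A_\nu(y)=\sigma+2^{-\nu}(y_\nu-y).$$
Since $A_0\le\sigma$, we can load $A_0$ into the accumulator. Suppose it holds $A_\nu$ with $0\le\nu\le4J$. Write $z=y-y_\nu\in[-4,4]$ and $\eta=2^{-\nu-1}$. Derive $h_{j-1}-z^2$ recursively, and combine it with the base to overwrite it by
$$C_\nu(y)=\sigma+\tfrac\eta4(\varepsilon-z^2).$$
This is allowed by (2), because $C_\nu\le(1-\frac\eta4)\sigma+\frac\eta4(h_{j-1}-z^2)$. Next,
$$s-z\le\max\big(-2z,\ (\varepsilon-z^2)/4\big)\qquad(|z|\le4).\tag{4}$$
For $z\le-s$ the first term suffices. On $[-s,4]$ the concave function $(\varepsilon-z^2)/4+z-s$ is nonnegative at both endpoints, since $s\le\varepsilon/9$. This proves (4), which says that $A_{\nu+1}\le\max(A_\nu,C_\nu)$. So one more pair step updates the accumulator.

At the end of the sweep, $A_{4J+1}\ge\sigma+2^{-4J-1}s$ on $[-2,2]$. Replace the base by $\min(h_j,\sigma+2^{-4J-1}s)$. After $2^{O(J)}$ sweeps the base equals $h_j$, which completes the induction.

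For $j=n$, (3) is the required ball. At this last level the base is always a subset of $B$, so it can take the place of $B$ and share its register. This leaves $2n+1$ registers. Each level makes $2^{O(J)}$ recursive calls, so there are $2^{O(nJ)}$ steps. ∎

For the depth bounds it is convenient to allow unbounded sets. Fix an arity $\kappa\in\{2,3\}$ and consider convex polynomials $q$ of degree at most two.

- $q$ has *level $0$* if $q\le0$ on some slab $\{x:|u^\top x|\le1\}$ with $|u|=1$.
- $q$ has *level $D+1$* if there are $q_1,\dots,q_\kappa$ of level $D$ and $\zeta>0$ such that $q\le\max_aq_a$ wherever $\max_aq_a\le\zeta$.

Level $D$ implies level $D+1$. Levels are preserved by rotating $q$, multiplying it by a positive constant, or decreasing it.

**Lemma 2.** *Let $K\subseteq B$ have nonempty interior, and let all inputs lie in $R_0B$. If $q$ has level $D$, then for all small $\varepsilon>0$ the ellipsoid $[q_\varepsilon]$, where $q_\varepsilon=q+\varepsilon(|x|^2-R_0^2)$, has a derivation of arity $\kappa$ and depth at most $D+\lceil\log_2n\rceil+1$.*

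*Proof.* Write $E_i=[e_i]$ with $e_i$ quadratic. Let $x^*$ maximize $u^\top x$ over $K$, where $|u|=1$. The Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones give $u=\sum_i\lambda_i\nabla e_i(x^*)$. Here $\lambda_i\ge0$, $\lambda_ie_i(x^*)=0$, and at most $n$ multipliers are nonzero. By convexity,
$$\sum_i\lambda_ie_i(x)\ge u^\top(x-x^*).$$
Thus the ellipsoid $[\sum_i\lambda_ie_i]$ lies in $\{u^\top x\le1\}$. It also lies in the union of the inputs, hence in $R_0B$. Adding its terms in pairs derives it in depth $\lceil\log_2n\rceil$.

If $q$ has level $0$ with direction $u$, the two ellipsoids obtained for $\pm u$ intersect inside $[q_\varepsilon]$. For a higher level, suppose that $(q_a)_\varepsilon(x)\le0$ for all $a$. Then $\max_aq_a(x)\le\varepsilon R_0^2\le\zeta$, and therefore $q_\varepsilon(x)\le\max_a(q_a)_\varepsilon(x)\le0$. Only finitely many values of $\zeta$ occur. ∎

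**Lemma 3.** *Let $\Pi$ be an orthogonal projector of rank $d$, and let $0<\delta\le1/2$. Then $(1-\delta)|\Pi x|^2-1$ has level $O(d\log(1/\delta))$ for triples and level $O(d^2/\delta)$ for pairs.*

*Proof.* All functions depend only on $\Pi x$, so we work in $\mathbb R^d$.

*Triples.* We use a determinant potential, as in the ellipsoid method. For $0\prec S\preceq I$, let $q_S=x^\top(I-S)x-1$. If at most one eigenvalue of $S$ is below $1$, then $q_S$ has level $0$.

Otherwise take orthonormal eigenvectors $v_1,v_2$ with eigenvalues $s_1,s_2<1$. Their contribution to $x^\top Sx$ is $|y|^2$, where $y=(\sqrt{s_1}\,v_1^\top x,\sqrt{s_2}\,v_2^\top x)$. Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at angles $0,\pi/3,2\pi/3$. Define $\tilde S_a$ by replacing this contribution with
$$\tfrac23(u_a^\top y)^2+2\big(|y|^2-(u_a^\top y)^2\big).$$
Every $y$ is within angle $\pi/6$ of some $\pm u_a$, and for that $a$ the expression is at most $|y|^2$. Moreover $\det\tilde S_a=\frac43\det S$ and $\tilde S_a\preceq2I$.

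Obtain $S_a$ from $\tilde S_a$ by lowering every eigenvalue above $1$ to $1$. Then $q_S\le\max_aq_{S_a}$ everywhere. Let $\Psi(S)=2^{\dim\ker(I-S)}\det S$. Lowering an eigenvalue divides the determinant by at most $2$ and enlarges the kernel of $I-S$ by one dimension. Hence $\Psi(S_a)\ge\frac43\Psi(S)$. Since $\Psi(\delta I)=\delta^d$ and $\Psi\le2^d$, the recursion starting at $\delta I$ stops within $d\log(2/\delta)/\log(4/3)$ levels.

*Pairs.* We first prove the following claim.

> If $|x|^2-t^2$ has level $D$ and $1<t\le2$, then $|x|^2-1-\frac{31}{32}(t^2-1)$ has level $D+O(d^2/(t^2-1))$.

Rescale so that $|x|^2-1$ has level $D$ and the slabs have half-width $1/t$. Put
$$\gamma=1-t^{-2},\qquad J=\lceil32d/\gamma\rceil,\qquad w_\nu=\frac{\nu^2}{16J^2}\quad(0\le\nu\le J).$$
For $W=\operatorname{diag}(w_{\nu_1},\dots,w_{\nu_d})$ and $|\mu|\le2$, let $\iota(W)=\sum_j(J-\nu_j)$ and
$$q_{\mu,W}=|x|^2-(x-\mu)^\top W(x-\mu)-1+\frac\gamma{16}-\frac{\iota(W)}{J^2}.$$
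These polynomials are convex. As $\iota(W)/J^2\le\gamma/32$, they are at least $2$ outside $2B$. So inequalities between them need only be checked on $2B$.

We show that $q_{\mu,W}$ has level $D+1+\iota(W)$. If $\iota(W)=0$, then
$$q_{\mu,W}=\tfrac{15}{16}(|x|^2-1)+\tfrac1{16}(2\mu^\top x-|\mu|^2-t^{-2}),$$
and the last bracket has level $0$. Otherwise obtain $W'$ by raising some entry $j$ of $W$ from $w_{\nu-1}$ to $w_\nu$. For $|y|\le4$ we have $|y|\ge y^2/4$, so
$$\min_\pm w_\nu(y\mp4/\nu)^2\le w_\nu(1-2/\nu)y^2+J^{-2}\le w_{\nu-1}y^2+J^{-2}.$$
Let $\tilde\mu_\pm$ be $\mu$ with its $j$th coordinate shifted by $\pm4/\nu$. Taking $y=x_j-\mu_j$ gives $q_{\mu,W}\le\max_\pm q_{\tilde\mu_\pm,W'}$ on $2B$.

The shifted centers may leave $2B$. Let $\mu_\pm$ minimize $(v-\tilde\mu_\pm)^\top W'(v-\tilde\mu_\pm)$ over $v\in2B$. First-order optimality gives $q_{\tilde\mu_\pm,W'}\le q_{\mu_\pm,W'}$ on $2B$, which completes the induction on $\iota(W)$. The case $W=0$ gives $|x|^2-1+\gamma/32$ and proves the claim.

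Now let $D(d)$ be the least level of $|x|^2-2$ in $\mathbb R^d$, so that $D(1)=0$. Cover the coordinates by two sets of size $\lceil d/2\rceil$ and average the two corresponding polynomials. This shows that $|x|^2-4$ has level $D(\lceil d/2\rceil)+1$. A bounded number of applications of the claim gives
$$D(d)\le D(\lceil d/2\rceil)+O(d^2),$$
so $D(d)=O(d^2)$. Further applications reduce $t^2-1$ below $\delta$, and their costs form a geometric sum of size $O(d^2/\delta)$. ∎

### B. Constant inputs

*Proof of Theorem 1.* For items 2 and 3, choose affine coordinates in which $T=B$. Apply Lemma 3 with $\Pi=I$, and then Lemma 2. For small $\varepsilon$ the resulting ball lies in $(1+\delta)B$, since $1/(1-\delta)<(1+\delta)^2$. In the concentric case, all polynomials in the triple construction are even.

For item 1, translate so that $rB\subseteq K$ and all inputs lie in $RB$. The semi-axes of $T$ lie in $[r,R_T]$ for some $R_T$. With $t_0=1+R/r$ we have $E_1\subseteq T+RB\subseteq t_0\circ T$, so one step derives $t_0\circ T$.

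Suppose that we hold $t\circ T$ with $1+\delta\le t\le t_0$, and choose coordinates in which it is $B$. Then $K\subseteq B/(1+\delta)$, and $K$ contains a ball $z+r'B$ with $r'=r/(t_0R_T)$. We check (1) for
$$a=\delta r'/8 .$$
Let $c$ be at distance less than $a$ from every input. By convexity, $E_i+aB\subseteq z+(1+a/r')(E_i-z)$ for each $i$. Hence $c\in z+(1+a/r')(K-z)$, and
$$|c|\le\frac{1+2a/r'}{1+\delta}\le1-\frac{3\delta}8\le1-a .$$
Lemma 1 now reduces $t$ by a fixed factor. After $O(na^{-2}\log t_0)$ repetitions we hold a subset of $(1+\delta)\circ T$. ∎

We next run this derivation on the network without knowing the inputs.

**Lemma 4.** *Let Assumption 1 hold with $\theta=1$, let $N\ge2n+2$ and let $0<\delta\le1/2$. There is a list of instructions for $\Lambda\le N^2\exp(\operatorname{poly}(n,R/r,1/\delta))$ rounds, depending only on $\mathcal G,n,r,R,\delta$, during which every agent holds a working ellipsoid of excess at most $1+\delta$ at least once. Its first round reads only inputs.*

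*Proof.* In the first round each agent computes $\operatorname{enc}_B(E_i)$. We regard the working ellipsoids as registers.

*Moving registers.* The template of each register is known from the list, so an instruction with $F=G$ can copy it exactly. Idle agents copy their own register. Two neighbors swap by copying each other's. With at most $N$ swaps, a register can be moved to a given agent or next to a given register. A pair step is then performed by copying one operand into the destination, if necessary, and fusing it with the other. This takes $O(N)$ rounds.

*A fixed target.* Fix $T$ with semi-axes in $[r,2nR]$. Consider the derivation in the proof of Theorem 1-1), with accuracy $\delta/3$ and $R_T=2nR$. Its ellipsoids do not depend on the inputs, and we use them as templates.

Only the case $j=0$ of Lemma 1 needs to select an input. There we try all $N$ inputs in turn, using one spare register, and fuse each trial with the previous ones. All trials are dilates of the same template, so this keeps the smallest.

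If $T\supseteq K$, induction over the steps shows that every computed result lies inside its template. The last result lies in $(1+\delta/3)\circ T$, and we copy it to all agents. This uses $2n+2$ registers and $O(N^2)$ rounds per step.

*All targets.* By John's theorem, $\mathcal L$ has its center in $RB$ and its semi-axes in $[r,nR]$. A grid of centers and shape matrices gives a family of $(nR/(r\delta))^{O(n^2)}$ targets, one of which satisfies $\mathcal L\subseteq T\subseteq(1+\delta/3)\circ\mathcal L$. Run the procedure for each of them. That target gives excess at most $(1+\delta/3)^2\le1+\delta$. The bound on $\Lambda$ follows from Lemma 1. ∎

### C. Dynamic inputs

We now prove Theorem 2.

**Item 1).** Assumption 1 gives $K[k]\subseteq\theta K[k-1]$. By induction, every ellipsoid used at time $k$ contains $K[k]$.

**Item 2).** The output contains $rB$ and has volume at most that of $RB$. Its largest semi-axis is therefore at most $R^nr^{1-n}$, and it contains the origin.

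**Item 3).** Repeat the list of Lemma 4, replacing each template $T$ in round $\ell$ of a period by $\theta^\ell T$. Let a period start after time $k_0$. Let $\bar W_i[\ell]$ denote the execution of Lemma 4 on the frozen inputs $E_i[k_0]$.

The map $\operatorname{enc}_T$ is monotone, and $\operatorname{enc}_{\lambda T}(\lambda S)=\lambda\operatorname{enc}_T(S)$. Induction on $\ell$ therefore gives $W_i[k_0+\ell]\subseteq\theta^\ell\bar W_i[\ell]$. For $k\ge\Lambda$, take the last completed period, so that $k-k_0<2\Lambda$. Then
$$\operatorname{vr}(O_i[k])\le(1+\delta)\theta^{k-k_0}\operatorname{vr}(\mathcal L[k_0])\le(1+\delta)\theta^{2(k-k_0)}\operatorname{vr}(\mathcal L[k]).$$

**Item 4).** The map $(F,G,T)\mapsto\operatorname{enc}_T(F\cap G)$ is continuous when $F$ and $G$ contain $rB$. So the list of Lemma 4 still gives excess below $1+2\delta$ after a small perturbation of its templates.

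Disjoint blocks of $\Lambda$ rounds produce such a perturbed list independently and with the same positive probability. Almost surely one of them does. Output volumes never increase, so letting $\delta\to0$ along a sequence gives $\rho(O_i[k])\to1$.

By items 1 and 2, the outputs lie in a compact family of ellipsoids containing $K$. Every limit point has minimum volume, and hence equals $\mathcal L$. ∎

## VI. Application: Limits of Ellipsoidal Filters

We first identify what confines [1], [2] to the relaxation. The following is an immediate consequence of Kahan's theorem [7].

**Proposition 1.** *Let $E_i=\{x:x^\top P_i^{-1}x\le1\}$. Pair steps that keep the common center derive exactly the ellipsoids $\{x:x^\top Qx\le1\}$ with $0\prec Q\preceq\sum_i\lambda_iP_i^{-1}$ for some probability vector $\lambda$.*

*Proof.* These ellipsoids are derived by successive convex combinations. Conversely, if $Q$ is obtained from $Q_1,Q_2$, then $x^\top Qx\le\max_ax^\top Q_ax$ for all $x$. By [7], or Yuan's lemma [20], this implies $Q\preceq\lambda Q_1+(1-\lambda)Q_2$ for some $\lambda\in[0,1]$. ∎

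Our lower bounds use one family of concentric inputs. Fix $0<\delta\le1/20$, and choose $0<\eta\le1/25$ with $(1+\delta)(1+\eta)<(1+5\delta)^{1/4}$. Let
$$E_u=\{x:(1-\varepsilon)(u^\top x)^2+\varepsilon|x|^2\le1\},\qquad\varepsilon=1/(10n),\tag{5}$$
where $u$ ranges over a finite set of unit vectors dense enough that $B\subseteq K\subseteq(1+\eta)B$.

Any ellipsoid $H\supseteq B$ can be written as $[x^\top Px+2b^\top x-1]$, where
$$v^\top Pv+2|b^\top v|\le1\qquad(|v|=1).\tag{6}$$
Put $\tau(H)=\operatorname{tr}P$. Since $H$ contains a translate of $\{x^\top Px\le1\}$, the arithmetic–geometric mean inequality gives, for $H\supseteq K$,
$$\rho(H)\ge(1+\eta)^{-1}\sqrt{n/\tau(H)}.\tag{7}$$
The inputs have $\tau\le1.1$. Hence the relaxation has excess at least $0.9\sqrt n$ on (5). By [8], a gap this large requires exponentially many inputs.

**Theorem 3.** *Let $H$ be derived from the inputs (5).*

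1. *(Depth of pairs) If it is derived by pair steps with depth $D$, then $\rho(H)\ge c\,n^{1/2}(1+D)^{-1/4}$ for an absolute constant $c>0$.*
2. *(Depth of triples) If it is derived by triple steps with depth $D$, and $\rho(H)\le1+\delta$, then $2\cdot3^D\ge(10\delta)^{-(n-1)/2}$.*
3. *(Memory without reuse) Suppose that the derivation uses $m$ registers and reads each derived ellipsoid in at most one step. If it consists of pair steps, or of concentric triple steps, then $\rho(H)\ge\sqrt{n/(7m)}$, whatever its length.*

Items 1 and 2 show that the depths in Theorem 1 have the optimal order: in $n$ for pairs, and in both $n$ and $\delta$ for triples. Item 3 with $m=1$ covers every recursive filter of the form $H_{k+1}\supseteq H_k\cap E_{i_k}$. The bound holds even if the filter knows all the data, chooses arbitrary enclosures and makes any number of passes.

The proof uses three lemmas and the following observation:
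$$\text{if }H\supseteq\textstyle\bigcap_aF_a,\text{ then no boundary point of $H$ is interior to every }F_a.\tag{8}$$

**Lemma 5.** *Let $A,M$ be quadratic forms on a Euclidean space with $\operatorname{tr}A=0$, $M\preceq\gamma I$ and $\operatorname{tr}M>2\gamma>0$. There is an orthonormal basis on whose vectors $A=0$ and $M>0$.*

*Proof.* After subtracting a small multiple of $I$ from $M$, it suffices to obtain $M\ge0$. The hypotheses force the dimension to be at least three.

If $A$ and $M$ vanish at a common unit vector, keep that vector and use induction on its orthogonal complement, where the hypotheses still hold.

Otherwise we use Calabi's theorem [21]: in dimension at least three, two real quadratic forms without a common nontrivial zero have a positive definite linear combination $\alpha A+\beta M$. Taking traces gives $\beta>0$. The traceless form $A$ vanishes on the vectors of some orthonormal basis, and $M>0$ on them. ∎

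**Lemma 6.** *Let all ellipsoids contain $B$. If $H\supseteq F\cap G$, then*
$$\tau(H)\le\max(\tau(F),\tau(G)+5).$$
*If $H\supseteq F_1\cap F_2\cap F_3$ and all four are centered at the origin, then*
$$\tau(H)\le\max(\tau(F_1),\tau(F_2),\tau(F_3)+2).$$

*Proof.* Suppose that the first bound fails. Put $\tau=\tau(H)$, and let $p,f,g$ be the normalized polynomials of $H,F,G$. By (6), with $t=|x|$,
$$2p(x)-g(x)\le2\max(t,t^2)+t-1\le\tfrac94t^2 .$$
For a polynomial $q=x^\top Qx+2b^\top x-1$, define a form on $\mathbb R^{1+n}$ by
$$\hat q(v_0,v)=v^\top Qv+2\sqrt\tau\,v_0b^\top v-\tau v_0^2 .$$
It has trace $\operatorname{tr}Q-\tau$, and it equals $\tau v_0^2\,q(v/(\sqrt\tau v_0))$ when $v_0\ne0$.

The forms $A=\hat p$ and $M=2\hat p-\hat g$ satisfy $\operatorname{tr}A=0$, $M\preceq\frac94I$ and $\operatorname{tr}M>5$. Lemma 5 gives an orthonormal basis on which $\hat p=0$ and $\hat g<0$. Since $\operatorname{tr}\hat f<0$, one of its vectors also has $\hat f<0$. This vector has $v_0\ne0$, because the quadratic part of $p$ is positive definite. The point $v/(\sqrt\tau v_0)$ contradicts (8).

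Suppose that the second bound fails. Let $Z_a$ be the matrix of $H$ minus that of $F_a$. All three have positive trace, $Z_3\preceq I$ and $\operatorname{tr}Z_3>2$. Apply Lemma 5 to $A=Z_2-(\operatorname{tr}Z_2/n)I$ and $M=Z_3$. The forms $Z_2,Z_3$ are positive on the whole basis, and $Z_1$ is positive on one of its vectors. Scaling that vector to the boundary of $H$ contradicts (8). ∎

The last lemma shows that a pair step can only gain trace in proportion to a change in the linear terms.

**Lemma 7.** *Let $p=y^\top Py+2b^\top y-1$ with $0\prec P\preceq2I$, $|b|\le2$ and $\tau=\operatorname{tr}P\ge1$. For $a=1,2$, let $f_a=p+y^\top Z_ay+2z_a^\top y$. If $[f_1]\cap[f_2]\subseteq[p]$, then $-\operatorname{tr}Z_a\le42|z_a|$ for some $a$.*

*Proof.* The gauge function of $[p]$ is $t(y)=b^\top y+\sqrt{(b^\top y)^2+y^\top Py}$. Applying (8) at $y/t(y)$ gives
$$\max_a\big(y^\top Z_ay+2t(y)z_a^\top y\big)\ge0\qquad\text{for all }y.\tag{9}$$
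We may assume that both traces are negative. Condition (9) and the conclusion are unchanged when a pair $(Z_a,z_a)$ is multiplied by a positive number, so take $\operatorname{tr}Z_a=-1$. Put $Z=Z_1-Z_2$ and $z=z_1-z_2$.

We construct a random vector $y$, with mean zero and covariance $I$, on which the two terms in (9) nearly agree. Let $V$ be the span of the eigenvectors of $Z$ whose eigenvalues have modulus at most $|z|$. Let $e_0$ be the unit vector along the projection of $z$ on $V$. If that projection is zero, omit all terms with index $0$ below. Note that $|Ze_0|\le|z|$.

Diagonalize the compression of $Z$ to $e_0^\perp$ by orthonormal vectors $e_i$ lying in $V$ or in $V^\perp$, with eigenvalues $\lambda_i$. Write $\zeta_i=e_i^\top z$. For $i\ne0$, the condition $\zeta_i\ne0$ implies $|\lambda_i|>|z|$.

Choose the coordinates $y_i$ in this basis independently.

- For $i\ne0$, put $\kappa_i=-2\sqrt\tau\,\zeta_i/\lambda_i$, or $\kappa_i=0$ if $\zeta_i=0$. Let $y_i$ have mean zero and take as values the two roots of $y_i^2=1+\kappa_iy_i$.
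- Let $y_0=\pm\sqrt\tau$ with probability $1/(2\tau)$ each, and $y_0=0$ otherwise.

All variances equal one, and $\sum_i\operatorname{Var}(y_i^2)\le\tau+\sum_{i\ne0}\kappa_i^2\le5\tau$.

For $i\ne0$ we have $\lambda_iy_i^2+2\sqrt\tau\,\zeta_iy_i=\lambda_i$. Since $\operatorname{tr}Z=0$,
$$y^\top Zy+2\sqrt\tau\,z^\top y=Z_{00}(y_0^2-1)+2y_0\sum_{i\ne0}Z_{0i}y_i+2\sqrt\tau\,\zeta_0y_0 .$$
Each of the three terms on the right has expected modulus at most $2|z|$.

Independence also gives
$$\operatorname{Var}(y^\top Py)\le2\operatorname{tr}P^2+4\sum_i\operatorname{Var}(y_i^2)\le24\tau .$$
As $|t(y)-\sqrt\tau|\le2|b^\top y|+|y^\top Py-\tau|/\sqrt\tau$, the $L^2$ norm of $t(y)-\sqrt\tau$ is at most $9$. By Cauchy–Schwarz, replacing $t(y)$ with $\sqrt\tau$ changes the expectation of the left side of (9) by at most $18(|z_1|+|z_2|)$.

Finally, use $\max(\alpha,\beta)=(\alpha+\beta)/2+|\alpha-\beta|/2$ and take expectations:
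$$0\le-1+3|z|+18(|z_1|+|z_2|)\le-1+42\max_a|z_a| .\qquad∎$$

*Proof of Theorem 3.*

**Item 1).** Let $F=[f]\supseteq B$ with $f=x^\top Qx+2b^\top x-1$. For a unit vector $e$, (6) gives $-f(e/2)\in[\frac12,\frac32]$. Define
$$\tau_F(e)=\frac{\operatorname{tr}Q-e^\top Qe}{-f(e/2)},\qquad\Phi(F)=\max_{|e|=1}\tau_F(e).$$
For $y\in e^\perp$, consider the polynomial $f(e/2+y)/(-f(e/2))$. Its constant term is $-1$. Its quadratic part has trace $\tau_F(e)$ and norm at most $2$. Its linear part is $2b_F^\top y$, where
$$b_F=\frac{\Pi(Qe/2+b)}{-f(e/2)},\qquad|b_F|\le2,$$
and $\Pi$ is the projector onto $e^\perp$.

Suppose that $\tau\ge\max(1,\Phi(F))$ and $\tau_F(e)=\tau-s$. The function
$$\varphi(v)=-f(v/2)-(\operatorname{tr}Q-v^\top Qv)/\tau$$
is nonnegative on the unit sphere, and $\varphi(e)\le3s/(2\tau)$. Its second derivative along any great circle is at most $3$ in modulus. Its tangential gradient at $e$ therefore has norm at most $\sqrt{6\varphi(e)}\le3\sqrt{s/\tau}$. That gradient is $-\Pi(Qe/2+b)+2\Pi Qe/\tau$, so
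$$|b_F|\le6\sqrt{s/\tau}+4/\tau.\tag{10}$$

Now let $H\supseteq F_1\cap F_2$, and suppose that $\tau=\Phi(H)$ exceeds $\Phi_0=\max(1,\Phi(F_1),\Phi(F_2))$. Choose $e$ attaining $\Phi(H)$, and put $s_a=\tau-\tau_{F_a}(e)\ge\tau-\Phi_0$. Apply Lemma 7 on the hyperplane $e/2+e^\perp$. Then apply (10) to $F_a$, and to $H$ with $s=0$. For some $a$,
$$s_a\le42|b_{F_a}-b_H|\le42\big(6\sqrt{s_a/\tau}+8/\tau\big).$$
Thus $s_a\tau$ is bounded by an absolute constant, and so is $\tau^2-\Phi_0^2\le2\tau s_a$.

The inputs have $\Phi\le2.2$. At depth $D$ we therefore have $\tau(H)\le1+\frac32\Phi(H)=O(\sqrt{1+D})$. Now use (7).

**Item 2).** The ellipsoid $H$ contains the intersection of at most $3^D$ inputs. Put $t=\sqrt{1+5\delta}$. An input $E_u$ excludes a point of norm $t$ only if its angle $\psi$ with $u$ satisfies $\sin^2\psi<10\delta$. Such directions occupy a fraction at most $(10\delta)^{(n-1)/2}$ of the sphere.

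If the claimed inequality fails, at most half of the directions are excluded. Then
$$\operatorname{vr}(H)^n\ge(1+t^n)/2\ge t^{n/2}.$$
By the choice of $\eta$, this gives $\rho(H)>1+\delta$.

**Item 3).** The steps leading to $H$ form a tree. Pad each step with inputs so that it has full arity. Give the inputs rank $0$. Give a step the rank $\max(r_1,r_2+1)$, where $r_1\ge r_2$ are the two largest ranks of its operands. By Lemma 6, an ellipsoid of rank $j$ has $\tau\le1.1+5j$.

We claim, as in [18], that while a subtree of rank $j$ is evaluated, at some moment $j$ of its results are stored and still unread. This is clear if $j=1$, and follows by induction if an operand has rank $j$. Otherwise two operands have rank $j-1\ge1$, and each has such a moment with $j-1$ results. At the later moment, the other subtree has been started and still occupies a register. This proves the claim.

Hence $j\le m$, and (7) gives the bound, since $(1.1+5m)(1+\eta)^2\le7m$. ∎

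**Remark 3.** The trade-offs in items 1 and 3 are sharp. Take $T=\mathcal L$, split the coordinates into $\lceil n/d\rceil$ blocks of size at most $d$, apply Lemma 3 to each block with $\delta=1/2$, and average. For any inputs this gives excess $O(\sqrt{n/d})$. With pairs, the depth is $O(d^2+\log n)$, which matches item 1 for $C\log n\le D\le n^2$, where $C$ is an absolute constant. With triples, depth-first evaluation and sequential summation use $O(d)$ registers without reuse. This matches item 3 for concentric triples and $C\le m\le n$.

## VII. Illustrative Example

Consider the hexagon cut out by the strips
$$|x|\le1,\qquad|x+y|\le2,\qquad|x-y|\le2 .$$
To keep the numbers simple, we let strips and parabolic regions stand for very long ellipses. The hexagon is affinely regular, so the relaxation is optimized by equal weights and gives $3x^2+y^2\le6$. By Proposition 1, no sequence of concentric pair steps has smaller area. The Löwner–John ellipse is $3x^2+y^2\le4$.

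Three layers of off-center pair steps already improve on the relaxation.

1. The last two strips intersect in the square $|x|+|y|\le2$. Checking its vertices gives the two enclosures $\pm2x+y^2\le4$.
2. Combining each with the first strip gives the two ellipses $2x^2\pm2x+y^2\le6$.
3. On their intersection, $2x^2+2|x|+y^2\le6$. Hence $|x|<4/3$ and $2|x|\ge\frac32x^2$, which gives $\frac72x^2+y^2\le6$.

The final ellipse is centered again, and its area is $\sqrt{6/7}$ times the optimum of the relaxation.

## VIII. Conclusions

Repeated pairwise fusion recovers every outer ellipsoid of an intersection, with memory linear in the dimension. A network that exchanges single ellipsoids can therefore converge to the exact Löwner–John ellipsoid and track it under slow variation. Fixing the center in pairwise fusion, or storing only one ellipsoid, can each cost a factor of order $\sqrt n$. The optimal depth is $\Theta(n^2)$ for pairs at fixed accuracy and $\Theta(n\log(1/\delta))$ for triples.

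Two questions remain open. Our memory lower bound assumes that derived ellipsoids are not reused, so we have not shown that order $n$ registers are necessary in general. We also have not determined the optimal dependence on $\delta$ of the depth for pairs.
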